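# Nested Momentum Restarts for Stochastic Weakly Convex Optimization: A Sharp Threshold at Hölder Exponent One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomized online-to-non-convex conversion (D-O2NC) finds Goldstein stationary points of weakly convex functions by periodically restarting a momentum buffer. Its analysis tests the subgradients of each period against a constant vector. Global optimality can often be certified by a test vector that depends on the position, for example when the risk is convex after an unknown change of variables. How rough may this vector field be before the convex rate $\epsilon^{-2}$ is lost? We show that the threshold is Hölder exponent $\nu=1/2$. For $\nu>1/2$, a deterministic method that adds up momentum buffers restarted at periods $1,2,4,\dots$ finds an $\epsilon$-minimizer with $\mathcal O(\epsilon^{-2})$ stochastic subgradients, without evaluating the field. For $\nu<1/2$, we prove that the dimension-free complexity is $\epsilon^{-(3+2\nu)/(1+2\nu)}$ up to logarithmic factors. The upper and lower bounds also match in the remaining problem parameters. As a consequence, the known $\tilde{\mathcal O}(\epsilon^{-3})$ rate for non-smooth hidden convex optimization improves for every bi-Lipschitz reparameterization whose inverse has a Hölder Jacobian.

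## 1 Introduction

Guarantees for non-convex stochastic optimization usually concern stationarity. Yet many objectives in control, reinforcement learning and operations research are convex functions written in unknown coordinates (Fatkhullin et al., 2024). For these one wants a global minimizer, ideally at the price of a convex problem. We study

$$\min_{w\in\mathcal W}R(w),\tag{1}$$

where $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $R$ is a weakly convex, possibly non-smooth risk accessed through stochastic subgradients.

The online-to-non-convex conversion (O2NC) of Cutkosky et al. (2023) finds Goldstein $(\delta,\epsilon)$-stationary points with $\mathcal O(\delta^{-1}\epsilon^{-3})$ oracle calls. Ji & Yuan (2026) showed that weak convexity makes its random interpolation unnecessary. One version of their D-O2NC method is momentum SGD with a buffer that is emptied every $T$ steps. The analysis shows that the subgradients of a typical period have a small average inner product with every *constant* unit vector.

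Now suppose that some vector field $\phi$ satisfies $R(w)-R^*\le\langle g,\phi(w)\rangle$ for all $g\in\partial R(w)$. Following the literature on invex functions, we call $\phi$ a *kernel*. A convex risk has the kernel $w-w^*$, and a change of variables turns it into a nonlinear field that the optimizer does not know. A method whose subgradients cancel against $\phi$ is therefore a global optimizer. This leads to our question:

> *How rough can an unknown kernel be before restarted momentum, or any other stochastic subgradient method, loses the convex rate?*

### 1.1 Overview of our results

For bounded $\nu$-Hölder kernels, the dimension-free complexity of reaching expected error $\epsilon$ is

$$\Theta(\epsilon^{-2})\quad\text{if }\tfrac12<\nu\le1,\qquad\qquad\tilde\Theta\Big(\epsilon^{-\frac{3+2\nu}{1+2\nu}}\Big)\quad\text{if }0<\nu\le\tfrac12.\tag{2}$$

**Nested restarts above the threshold (Section 3.2).** We run one restarted buffer for each dyadic period and move along their weighted sum. The method uses one sample per step, has no internal randomness, and returns its last iterate. It attains the convex rate with no logarithmic loss when $\nu>1/2$.

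**Nested restarts below the threshold (Section 3.3).** For $\nu<1/2$, we apply the same buffers to the Moreau envelope and add a plain gradient step. This randomized variant attains the second rate in (2).

**A matching lower bound (Section 4).** No algorithm improves on (2), even for smooth risks. The hard instance has a descent path with many small hidden turns, each of which must be detected separately.

### 1.2 Related work

**Non-smooth and weakly convex optimization.** Zhang et al. (2020) gave finite-time guarantees for Goldstein stationarity. The rate of Cutkosky et al. (2023) is optimal even with exact gradients (Kornowski, 2026). For weakly convex risks, stationarity of the Moreau envelope costs $\mathcal O(\epsilon^{-4})$ calls (Davis & Drusvyatskiy, 2019). These results concern local criteria.

**Invexity and hidden convexity.** Kernels go back to Hanson (1981) and Craven (1981); see Nishioka (2025) for explicit constructions. Fatkhullin et al. (2024) proved $\tilde{\mathcal O}(\epsilon^{-3})$ bounds under hidden convexity with an unknown map. Rates of $\tilde{\mathcal O}(\epsilon^{-2})$ are known for separable maps that can be sampled (Chen et al., 2022), and have been reported for smooth objectives with nearly affine maps (Tyurin et al., 2026). We know of no earlier bound that depends on the Hölder exponent of the kernel.

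**Techniques.** Momentum buffers with several time scales appear in Lucas et al. (2019), and dyadically restarted learners in Daniely et al. (2015). Our dyadic summation is the argument behind Young's integral (Young, 1936). Below the threshold we use the exponential scaling of Zhang & Cutkosky (2024), combined with gradient steps as in Even et al. (2021), and the multilevel estimator of Asi et al. (2021). The lower bound uses Bernoulli masking in the manner of Arjevani et al. (2023).

## 2 Preliminaries

### 2.1 Notation and assumptions

**Notation.** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $R^*=\inf_{\mathcal W}R$. We write $\Pi$ for the projection onto $\mathcal W$ and $\mathsf N(w)$ for the normal cone of $\mathcal W$ at $w$. The symbol $\mathcal O_\nu$ hides factors that depend only on $\nu$.

**Assumption 1.** *On an open convex set containing $\mathcal W$, the risk $R$ is $G$-Lipschitz and $\rho$-weakly convex, with $\rho>0$. In particular,*

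$$R(w')\ge R(w)+\langle g,w'-w\rangle-\tfrac\rho2\|w'-w\|^2\qquad\text{for }g\in\partial R(w).\tag{3}$$

**Assumption 2** (Stochastic oracle). *A call at $w\in\mathcal W$ returns a fresh random vector $\hat g$ with $\mathbb E\hat g\in\partial R(w)$ and $\mathbb E\|\hat g\|^2\le G^2$.*

Let $f(x)=\min_{w\in\mathcal W}\{R(w)+\rho\|w-x\|^2\}$ be the Moreau envelope, and let $P(x)$ be the minimizer. We use the following standard facts (Davis & Drusvyatskiy, 2019; Böhm & Wright, 2021).

**Lemma 1.** *The function $f$ has a $2\rho$-Lipschitz gradient on $\mathbb R^d$, and*

$$\nabla f(x)=2\rho\,(x-P(x))\in\partial R(P(x))+\mathsf N(P(x)).$$

*Hence $P$ is $2$-Lipschitz and $f(x)=R(P(x))+\|\nabla f(x)\|^2/(4\rho)$. Moreover, $f\ge R^*$ everywhere and $f\le R$ on $\mathcal W$.*

### 2.2 Hölder kernels

**Assumption 3** (Hölder kernel). *There are $B>0$, $\kappa\ge1$, $\nu\in(0,1]$ and a map $\phi:\mathcal W\to\mathbb R^d$ such that, for all $w,w'\in\mathcal W$,*

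$$R(w)-R^*\le\langle g+v,\phi(w)\rangle\qquad\text{for all }g\in\partial R(w),\ v\in\mathsf N(w),\tag{4}$$

$$\|\phi(w)\|\le B,\qquad\|\phi(w)-\phi(w')\|\le B\left(\frac{\kappa\|w-w'\|}{B}\right)^{\nu}.\tag{5}$$

Algorithms know $G,\rho,B,\kappa,\nu$, but have no access to $\phi$. The assumptions imply $R(w)-R^*\le BG$ on $\mathcal W$. A convex risk on a set of diameter $B$ satisfies Assumption 3 with $\kappa=\nu=1$. The next lemma, proved in Appendix A, covers hidden convexity.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $c$ be an $L_c$-Lipschitz bijection from $\mathcal W$ onto a compact convex set $\mathcal U$ of diameter $D>0$, and suppose that $R\circ c^{-1}$ is convex. Suppose also that $c^{-1}$ is differentiable, with*

$$\|\nabla c^{-1}(u)\|\le1/\mu,\qquad\|\nabla c^{-1}(u)-\nabla c^{-1}(u')\|\le H\|u-u'\|^\nu.$$

*Then Assumption 3 holds with $B=D/\mu$ and $\kappa=(L_c/\mu)(1+\mu HD^\nu)^{1/\nu}$.*

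**Remark 1.** *Using a Goldstein guarantee as a black box loses a polynomial factor. For $\mathcal W=\mathbb R^d$, averaging (4) over a $(\delta,\epsilon')$-stationarity certificate gives*

$$R(w)-R^*\le B\epsilon'+G\delta+GB(\kappa\delta/B)^\nu.$$

*This requires $\delta\approx\epsilon^{1/\nu}$. Even from an initial gap of order $\epsilon$, the O2NC rate then gives only $\epsilon^{-2-1/\nu}$.*

## 3 O2NC with nested restarts

### 3.1 Algorithm

Fix an integer $J\ge0$ and let $T=2^J$. Buffer $j\in\{0,\dots,J\}$ is emptied every $2^j$ steps and has weight

$$\pi_j=\frac{a^j+a^{J-j}}{2Z},\qquad\text{where}\quad a=2^{-|\nu-1/2|},\quad Z=\sum_{j=0}^Ja^j.\tag{6}$$

Thus $Z=\mathcal O_\nu(1)$ for $\nu\ne1/2$, and $Z=J+1$ for $\nu=1/2$. A *stage* with target accuracy $\epsilon$ runs for $N$ steps, where $N$ is a multiple of $T$, with

$$\eta=\frac{900Z^2B^2}{\epsilon NT}.\tag{7}$$

---

**Algorithm 1:** O2NC with nested restarts (one stage)

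**Input:** $w_0\in\mathcal W$, $J$, $N$, $\eta$. Set $q_0=0$ and $m_0^{(j)}=0$ for all $j$.

**for** $n=1,\dots,N$ **do**

> Set $u_n=\eta\sum_{j=0}^J\pi_jm_{n-1}^{(j)}$.
>
> **(Option-I)** Set $w_n=\Pi(w_{n-1}-u_n)$ and $v_n=(w_{n-1}-u_n-w_n)/\eta$. Obtain $\hat g_n$ from the oracle at $w_n$, and set $q_n=\hat g_n+v_n$.
>
> **(Option-II)** Draw $s_n\sim\mathrm{Exp}(1)$ and set $w_n=w_{n-1}-2\eta q_{n-1}-s_nu_n$. Let $q_n$ be the estimate of $\nabla f(w_n)$ from Lemma 3(a).
>
> For each $j$, set $m_n^{(j)}=0$ if $2^j$ divides $n$, and $m_n^{(j)}=m_{n-1}^{(j)}+q_n$ otherwise.

**end**

**Output:** under Option-I, the point $w_N$. Under Option-II, the point of Lemma 3(b) for $x\sim\mathrm{Uniform}\{w_1,\dots,w_N\}$.

---

With $\mathcal W=\mathbb R^d$ and only the longest buffer, Option-I is the restarted method of Ji & Yuan (2026) with its damping removed.

Here is the intuition for the shorter buffers. They keep the mean subgradient over a typical block of $\tau$ steps at order $\tau^{-1/2}$, up to the weights, for every dyadic $\tau$. Across such a block the kernel changes by order $(\tau/N)^\nu$. The resulting errors $\tau^{\nu-1/2}N^{-\nu}$ are dominated by the longest blocks precisely when $\nu>1/2$.

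To state the results, put

$$p=\max\Big\{1,\frac1{2\nu}\Big\},\qquad\omega=\frac{p-1}{p+1}=\max\Big\{0,\frac{1-2\nu}{1+2\nu}\Big\},\qquad\mathcal N(\epsilon)=\frac{\kappa B^2G^2}{\epsilon^2}\Big(1+\frac{\rho B^2}{\kappa\epsilon}\Big)^{\omega}.$$

The input $w_0$ of a stage may be random and is assumed square integrable.

### 3.2 Results for Option-I

Our first theorem shows that one stage halves the error bound. It is proved in Appendix B.2.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathbb ER(w_0)-R^*\le2\epsilon$. Suppose that*

$$T\ge\frac{1800Z^2B^2G^2}{\epsilon^2},\qquad N\ge\max\Big\{1050\,\kappa ZT^p,\ \frac{10^6Z^2\rho B^2}{\epsilon}\Big\}.$$

*Then Option-I satisfies $\mathbb ER(w_N)-R^*\le\epsilon$.*

Chaining stages gives the following complexity bound (Appendix B.4).

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\epsilon\le BG/2$. For $\nu\ne1/2$, successive stages of Option-I reach expected error at most $\epsilon$ with*

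$$\mathcal O_\nu\Big(\kappa\Big(\frac{BG}\epsilon\Big)^{\max\{2,1/\nu\}}+\frac{\rho B^2}\epsilon\Big)$$

*oracle calls. For $\nu=1/2$, the same bound holds with an extra factor $\log^3(BG/\epsilon)$.*

**Remark 2.** *As in D-O2NC, weak convexity enters only a lower-order term. For $\nu>1/2$, the bound is $\mathcal O_\nu(\kappa B^2G^2/\epsilon^2)$ whenever $\rho\le\kappa G^2/\epsilon$.*

### 3.3 Results for Option-II

Below the threshold, the shortest blocks dominate the error, so the individual gradients must be made small. Gradient steps on the Moreau envelope achieve this. The following lemma, proved in Appendix D, provides access to the envelope.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $x\in\mathbb R^d$.*

*(a) Let $0<b\le\min\{G,\sigma/2\}$ and $M=\lceil2\log_2(7G/b)\rceil$. With $\mathcal O(M+M^2G^2/\sigma^2)$ oracle calls in expectation, one can compute $q$ with $\|\mathbb Eq-\nabla f(x)\|\le b$ and $\mathbb E\|q-\nabla f(x)\|^2\le\sigma^2$.*

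*(b) With $\mathcal O(1+G^2/(\rho\epsilon))$ oracle calls, one can compute $\hat w\in\mathcal W$ with $\mathbb ER(\hat w)\le f(x)+\epsilon/2$.*

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathbb ER(w_0)-R^*\le2\epsilon\le BG$. Enlarging $\rho$ if necessary, assume that $Q:=\rho B^2/\epsilon\ge\kappa$. Put $\tau=(Q/\kappa)^{1/(p+1)}$. Let $T$ be the power of two in $(\tau/2,\tau]$, and let $N$ be the least multiple of $T$ with $N\ge14400Z^2\kappa\tau^p$. In Lemma 3(a), use*

$$\sigma=\frac{\epsilon\sqrt T}{60ZB},\qquad b=\frac{\epsilon}{1300ZB}.$$

*Then the output $\hat w$ of Option-II satisfies $\mathbb ER(\hat w)-R^*\le\epsilon$.*

**Corollary 2.** *Let Assumptions 1–3 hold with $\nu<1/2$, and let $\epsilon\le BG/2$. Successive stages of Option-II reach expected error at most $\epsilon$ with an expected number of oracle calls*

$$\mathcal O_\nu\Big(\Big(\mathcal N(\epsilon)+\frac{\rho B^2}\epsilon\Big)\log^2\frac{BG}\epsilon\Big).$$

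The proofs are in Appendices B.3 and B.4.

### 3.4 Comparison with prior results

| Result | Structure required | Complexity |
|---|---|---|
| Fatkhullin et al. (2024) | hidden convex, $c^{-1}$ Lipschitz | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Chen et al. (2022) | separable $c$ that can be sampled, box constraint | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Tyurin et al. (2026) | smooth $R$, nearly affine $c$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Option-I | kernel with $\nu>1/2$ | $\mathcal O(\epsilon^{-2})$ |
| Option-II | kernel with $\nu<1/2$ | $\tilde{\mathcal O}(\epsilon^{-(3+2\nu)/(1+2\nu)})$ |

Table 1: Stochastic oracle calls for global optimization, with the other parameters fixed.

- **Comparison with the $\epsilon^{-3}$ rate.** By Lemma 2, any Hölder regularity of the Jacobian gives an exponent below $3$. The non-smooth result of Fatkhullin et al. (2024), which is stated for the envelope value, has the advantage of allowing non-differentiable maps.
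- **Comparison with the $\epsilon^{-2}$ rates.** Option-I needs neither smoothness of $R$, nor access to $c$, nor a small distortion. It also loses no logarithm for $\nu>1/2$.

## 4 A matching lower bound

**Theorem 3.** *There is a universal constant $c_*>0$ with the following property. Let $G,\rho,B>0$, $\kappa\ge1$, $\nu\in(0,1]$ and*

$$0<\epsilon\le\min\{G^2/\rho,\ c_*\rho B^2/\kappa\}.\tag{8}$$

*Then there are a closed convex set $\mathcal W$ and a finite family of problems on it that satisfy Assumptions 1–3 and have $\rho$-Lipschitz gradients. Every randomized algorithm that makes at most $c_*\mathcal N(\epsilon)$ oracle calls in expectation on each of them has expected error greater than $\epsilon$ on at least one.*

The proof is in Appendix C. In the hard instance, one coordinate acts as a clock. During each of $K$ short clock intervals, the kernel tilts toward a new hidden coordinate by an angle of order $K^{-\nu}$. Detecting one tilt costs order $K^{-2\nu}\epsilon^{-2}$ samples. The total cost $K^{1-2\nu}\epsilon^{-2}$ grows with $K$ when $\nu<1/2$, and the curvature bound $\rho$ limits how large $K$ can be.

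Under (8) we have $\rho B^2/\epsilon\le\mathcal N(\epsilon)$. Corollaries 1 and 2 and Theorem 3 therefore give the answer to our question.

**Corollary 3.** *In the range (8), the dimension-free oracle complexity under Assumptions 1–3 is $\Theta_\nu(\mathcal N(\epsilon))$ for $\nu>1/2$. For $\nu\le1/2$, it is $\mathcal N(\epsilon)$ up to a factor $\mathcal O_\nu(\log^3(BG/\epsilon))$.*

## 5 Conclusion

Restarting momentum at all dyadic periods gives the convex rate for every kernel with Hölder exponent above one half. Below one half no algorithm retains that rate, and the optimal exponent increases continuously from $2$ to $3$.

Three points remain open. We have not determined the logarithmic factors for $\nu\le1/2$. Our method with the optimal exponent below the threshold is randomized. Finally, the lower bound concerns the kernel class, so the hidden convex subclass could be easier when $\nu<1/2$.

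## A Proofs in Section 2

*Proof of Lemma 2.* Let $u^*$ minimize $R\circ c^{-1}$. For $u=c(w)$, define $\phi(w)=\nabla c^{-1}(u)(u-u^*)$. The curve $w(t)=c^{-1}((1-t)u+tu^*)$ lies in $\mathcal W$ and has $w'(0)=-\phi(w)$. For $g\in\partial R(w)$ and $v\in\mathsf N(w)$, convexity of $R\circ c^{-1}$ and (3) give

$$-t\,(R(w)-R^*)\ge R(w(t))-R(w)\ge\langle g+v,w(t)-w\rangle-\tfrac\rho2\|w(t)-w\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ proves (4).

Clearly $\|\phi\|\le D/\mu$. For $u'=c(w')$, we have $\|u-u'\|\le\min\{D,L_c\|w-w'\|\}$, so

$$\|\phi(w)-\phi(w')\|\le HD\|u-u'\|^\nu+\frac{\|u-u'\|}\mu\le\frac D\mu(1+\mu HD^\nu)\Big(\frac{L_c\|w-w'\|}D\Big)^\nu.$$

This is (5). Finally, $L_c\ge\mu$ because $c^{-1}$ is $1/\mu$-Lipschitz, so $\kappa\ge1$. ∎

## B Proofs in Section 3

### B.1 Some key lemmas

This subsection applies to both options. By induction on $n$, all iterates and buffers are square integrable. The weights (6) satisfy

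$$\sum_j\pi_j=1,\qquad\pi_0,\pi_J\ge\frac1{2Z},\qquad\pi_{j+1}\le\sqrt2\,\pi_j,\qquad1\le Z\le T.\tag{9}$$

Let $\mathcal I_j$ be the partition of $[N]$ into consecutive blocks of length $2^j$. Write $S_I=\sum_{n\in I}q_n$ and $\Delta_n=w_n-w_{n-1}$. Define the energy stored in the buffers and the energy discarded by restarts:

$$U_n=\frac\eta2\sum_j\pi_j\|m_n^{(j)}\|^2,\qquad D_n=\frac\eta2\sum_{j:\,2^j\mid n}\pi_j\|m_{n-1}^{(j)}+q_n\|^2,\qquad\mathcal E=\sum_{n=1}^N\mathbb ED_n.$$

Then $U_0=U_N=0$, and expanding the squares gives

$$U_n+D_n=U_{n-1}+\langle u_n,q_n\rangle+\tfrac\eta2\|q_n\|^2.\tag{10}$$

The vectors discarded by buffer $j$ are exactly the sums $S_I$ with $I\in\mathcal I_j$. Hence

$$\Gamma^2:=\sum_{j=0}^J\pi_j2^{-j}A_j^2=\frac{2\mathcal E}{N\eta},\qquad\text{where}\quad A_j^2:=\frac{2^j}N\sum_{I\in\mathcal I_j}\mathbb E\|S_I\|^2.\tag{11}$$

The first lemma shows that the restarts control the buffers at all times, so no damping is needed.

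**Lemma 4.** *We have $\sum_n\mathbb EU_n\le56T\mathcal E$ and $\sum_n\mathbb E\|u_n\|^2\le112\eta T\mathcal E$.*

*Proof.* The buffer $m_n^{(j)}$ is the sum of $q_t$ over $2^j\lfloor n/2^j\rfloor<t\le n$. Split this range into the intervals

$$\big(2^{i+1}\lfloor n/2^{i+1}\rfloor,\ 2^i\lfloor n/2^i\rfloor\big],\qquad0\le i<j.$$

The $i$-th interval is either empty or a block of $\mathcal I_i$, and each block arises for at most $2^i$ values of $n$. Minkowski's inequality gives

$$\Big(\frac1N\sum_n\mathbb E\|m_n^{(j)}\|^2\Big)^{1/2}\le\sum_{i<j}A_i.$$

By (11), $A_i\le\Gamma2^{i/2}\pi_i^{-1/2}$. By (9), $\pi_j/\pi_i\le2^{(j-i)/2}$. Thus

$$\pi_j\Big(\sum_{i<j}A_i\Big)^2\le\Gamma^22^j\Big(\sum_{k\ge1}2^{-k/4}\Big)^2\le28\,\Gamma^22^j.$$

Summing over $j\le J$ yields $\sum_n\mathbb EU_n\le28N\eta T\Gamma^2=56T\mathcal E$. The second claim follows because $\|u_n\|^2\le2\eta U_{n-1}$ by Jensen's inequality. ∎

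The second lemma turns a bound on the discarded energy into cancellation against a Hölder field.

**Lemma 5.** *Let $\psi$ be defined on a set containing the iterates and satisfy (5) with $\kappa'$ in place of $\kappa$. If $N\ge1050\kappa'ZT^p$ and $\mathcal E\le3\epsilon$, then*

$$\frac1N\sum_{n=1}^N\mathbb E\langle q_n,\psi(w_n)\rangle\le\frac\epsilon4.$$

*Proof.* By (7) and (11),

$$\Gamma\le\frac{\epsilon\sqrt T}{12ZB}.\tag{12}$$

We first bound $V=(N^{-1}\sum_n\mathbb E\|\Delta_n\|^2)^{1/2}$. Under Option-I, $\|\Delta_n\|\le\|u_n\|$. Under Option-II, $\Delta_n=-2\eta q_{n-1}-s_nu_n$, where $s_n$ is independent of $u_n$ and $\mathbb Es_n^2=2$. Also, $A_0\le\sqrt{2T}\,\Gamma$ by (9) and (11). In both cases, Lemma 4 gives

$$V\le\sqrt{112T}\,\eta\Gamma+2\eta A_0\le14\sqrt T\,\eta\Gamma\le\frac{1050ZB}N\le\frac B{\kappa'T^p}.\tag{13}$$

For a block $I$, put $\psi_I=\psi(w_{\min I})$. For $I\in\mathcal I_j$ with $j<J$, let $I^+\in\mathcal I_{j+1}$ be the block containing it. Telescoping over the levels gives

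$$\sum_{n=1}^N\langle q_n,\psi(w_n)\rangle=\sum_{I\in\mathcal I_J}\langle S_I,\psi_I\rangle+\sum_{j<J}\sum_{I\in\mathcal I_j}\langle S_I,\psi_I-\psi_{I^+}\rangle.\tag{14}$$

After taking expectations and dividing by $N$, the first sum is at most $BA_J/T\le\sqrt2\,ZB\Gamma/\sqrt T$.

For $I\in\mathcal I_j$, the vector $w_{\min I}-w_{\min I^+}$ is a sum of at most $2^j$ increments. Different blocks of $\mathcal I_j$ use disjoint sets of increments. Therefore

$$\frac{2^j}N\sum_{I\in\mathcal I_j}\mathbb E\|w_{\min I}-w_{\min I^+}\|^2\le(2^jV)^2.$$

By Cauchy–Schwarz, (5) and concavity of $t\mapsto t^\nu$, level $j$ contributes at most $2^{-j}A_jB(\kappa'2^jV/B)^\nu$ to the normalized expectation of (14). By (13) and another use of Cauchy–Schwarz, these contributions total at most

$$BT^{-p\nu}\sum_j2^{j(\nu-1)}A_j\le BT^{-p\nu}\,\Gamma\Big(\sum_j\frac{2^{j(2\nu-1)}}{\pi_j}\Big)^{1/2}.$$

There are two cases.

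- If $\nu\le1/2$, then $p\nu=1/2$ and $2^{j(2\nu-1)}=a^{2j}$. Since $\pi_j\ge a^j/(2Z)$, the last sum is at most $2Z^2$.
- If $\nu>1/2$, then $p=1$ and $2^{j(2\nu-1)}=T^{2\nu-1}a^{2(J-j)}$. Since $\pi_j\ge a^{J-j}/(2Z)$, the last sum is at most $2Z^2T^{2\nu-1}$.

In either case the total is at most $\sqrt2\,ZB\Gamma/\sqrt T$. Adding the two parts of (14) and using (12) gives the bound $2\sqrt2\,\epsilon/12\le\epsilon/4$. ∎

### B.2 Proof of Theorem 1

By the projection step, $v_n\in\mathsf N(w_n)$, so $\langle v_n,\Delta_n\rangle\ge0$. Since $u_n=-\Delta_n-\eta v_n$ and $q_n=\hat g_n+v_n$,

$$\langle u_n,q_n\rangle+\tfrac\eta2\|q_n\|^2=-\langle\Delta_n,q_n\rangle+\tfrac\eta2\|\hat g_n\|^2-\tfrac\eta2\|v_n\|^2\le-\langle\Delta_n,\hat g_n\rangle+\tfrac\eta2\|\hat g_n\|^2.$$

The vectors $w_n$ and $v_n$ are fixed before $\hat g_n$ is drawn. Thus (3) gives

$$\mathbb E[R(w_n)-R(w_{n-1})]\le\mathbb E\langle\hat g_n,\Delta_n\rangle+\tfrac\rho2\mathbb E\|u_n\|^2.$$

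Let $\Psi_n=\mathbb E[R(w_n)-R^*+U_n]\ge0$. Combining these inequalities with (10),

$$\Psi_n+\mathbb ED_n\le\Psi_{n-1}+h_n,\qquad h_n:=\tfrac\eta2G^2+\tfrac\rho2\mathbb E\|u_n\|^2.\tag{15}$$

Lemma 4, (7) and the conditions on $T$ and $N$ imply

$$\sum_nh_n\le\tfrac12N\eta G^2+56\rho\eta T\mathcal E\le\frac\epsilon4+\frac{\mathcal E}{12}.$$

Summing (15) gives $\mathcal E\le2\epsilon+\epsilon/4+\mathcal E/12$. Hence $\mathcal E\le3\epsilon$ and $\sum_nh_n\le\epsilon/2$.

By (4), $\mathbb ER(w_n)-R^*\le\mathbb E\langle q_n,\phi(w_n)\rangle$. Lemmas 4 and 5, together with $N\ge1050T$, yield

$$\frac1N\sum_n\Psi_n\le\frac\epsilon4+\frac{168T\epsilon}N\le\frac\epsilon2.$$

Finally, (15) implies $\Psi_N\le\Psi_n+\epsilon/2$ for every $n\in[N]$. Averaging over $n$ gives $\mathbb ER(w_N)-R^*=\Psi_N\le\epsilon$. ∎

### B.3 Proof of Theorem 2

The parameter choices give

$$NT\ge7200Z^2Q,\qquad\eta\le\frac1{8\rho},\qquad N\ge2100\kappa ZT^p,\qquad T\le Q,\qquad N\eta\sigma^2=\frac\epsilon4.$$

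Let $x_n=w_n-2\eta q_n$, so that $x_0=w_0$ and $w_n=x_{n-1}-s_nu_n$. For $s\sim\mathrm{Exp}(1)$ and any $\varphi$ with a Lipschitz derivative, integration by parts gives $\mathbb E\varphi(s)-\varphi(0)=\mathbb E\varphi'(s)$. Applying this conditionally to $\varphi(s)=f(x_{n-1}-su_n)$,

$$\mathbb E[f(w_n)-f(x_{n-1})]=-\mathbb E\langle\nabla f(w_n),u_n\rangle\le-\mathbb E\langle q_n,u_n\rangle+b\,\mathbb E\|u_n\|.$$

Since $\nabla f$ is $2\rho$-Lipschitz and $4\rho\eta\le1/2$,

$$\begin{aligned}f(x_n)-f(w_n)&\le-2\eta\langle\nabla f(w_n),q_n\rangle+4\rho\eta^2\|q_n\|^2\\&\le\eta\|q_n-\nabla f(w_n)\|^2-\eta\|\nabla f(w_n)\|^2-\tfrac\eta2\|q_n\|^2.\end{aligned}$$

Add both inequalities to (10), take expectations and sum over $n$. Because $f(x_N)\ge R^*$ and $f(w_0)\le R(w_0)$,

$$\mathcal E+\eta\sum_n\mathbb E\|\nabla f(w_n)\|^2\le2\epsilon+\frac\epsilon4+b\sum_n\mathbb E\|u_n\|.$$

By Cauchy–Schwarz and Lemma 4, the last term is at most

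$$b\sqrt{112N\eta T\mathcal E}\le\tfrac14\sqrt{\epsilon\mathcal E}\le\frac{\epsilon+\mathcal E}8.$$

It follows that $\mathcal E\le3\epsilon$ and

$$\frac1{4\rho N}\sum_n\mathbb E\|\nabla f(w_n)\|^2\le\frac{3\epsilon}{4\rho N\eta}=\frac{\epsilon T}{1200Z^2Q}\le\frac\epsilon{1200}.\tag{16}$$

By Lemma 1, the field $\psi=\phi\circ P$ satisfies (5) on $\mathbb R^d$ with $\kappa'=2\kappa$. Lemma 1 and (4) also give

$$f(x)-R^*\le\langle\nabla f(x),\psi(x)\rangle+\frac{\|\nabla f(x)\|^2}{4\rho}.$$

Using Lemma 5, the bias bound and (16), we obtain

$$\frac1N\sum_n\mathbb Ef(w_n)-R^*\le\frac\epsilon4+bB+\frac\epsilon{1200}\le\frac\epsilon2.$$

The output step adds at most $\epsilon/2$, by Lemma 3(b). ∎

### B.4 Proofs of Corollaries 1 and 2

Start at any point of $\mathcal W$, whose gap is at most $BG$. Run stages with targets $\epsilon_i=2^{-i}BG$ for $i=1,\dots,\lceil\log_2(BG/\epsilon)\rceil$, each starting from the previous output. By Theorem 1 or 2, the final expected error is at most $\epsilon$.

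*Option-I.* In stage $i$, choose the least $J$ and then the least $N$ allowed by Theorem 1. Since $Z$ increases with $J$, minimality gives $T\le3600Z^2B^2G^2/\epsilon_i^2$. The stage therefore costs

$$\mathcal O_\nu\big(\kappa Z^{2p+1}(BG/\epsilon_i)^{2p}+Z^2\rho B^2/\epsilon_i\big).$$

Here $Z=\mathcal O_\nu(1)$ for $\nu\ne1/2$, and $Z=\mathcal O(\log(BG/\epsilon))$ for $\nu=1/2$.

*Option-II.* In stage $i$ we have $Q=\max\{\kappa,\rho B^2/\epsilon_i\}$, $Z=\mathcal O_\nu(1)$, $N=\mathcal O_\nu(\kappa\tau^p)$ and $M=\mathcal O_\nu(\log(BG/\epsilon))$. The gradient estimates have expected total cost

$$\mathcal O_\nu\big(M\kappa\tau^p+M^2\kappa\tau^{p-1}B^2G^2/\epsilon_i^2\big),$$

where $\kappa\tau^p\le Q$ and $\tau^{p-1}=(Q/\kappa)^\omega$. The output step costs $\mathcal O(B^2G^2/\epsilon_i^2)$, because $Q\ge1$. The stage thus costs $\mathcal O_\nu(M^2(\mathcal N(\epsilon_i)+\rho B^2/\epsilon_i))$.

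In both cases the bounds grow geometrically in $i$, and the last target exceeds $\epsilon/2$. Summing over the stages proves the corollaries. ∎

## C Proof of Theorem 3

**The construction.** Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1/4]$, $\theta=1$ on $[3/4,\infty)$ and $\theta'\le4$. Write $\{s\}=s-\lfloor s\rfloor$. For an integer $K\ge\kappa$ and $k\in[K]$, define the smooth staircases

$$\chi(t)=\lfloor t\rfloor+\theta(\{t\}),\qquad\Omega_k(s)=\lfloor s\rfloor+\theta(K\{s\}-k+1).$$

They have the following properties.

- We have $|\chi(t)-t|\le1$ and $0\le\chi'\le4$. The function $\chi$ is constant within distance $1/4$ of each integer.
- We have $|\Omega_k(s)-s|\le1$, $0\le\Omega_k'\le4K$ and $|\Omega_k''|=\mathcal O(K^2)$.
- Call $k(s)=\lfloor K\{s\}\rfloor+1$ the *active* index. For $k\ne k(s)$, the function $\Omega_k$ is constant and integer valued near $s$.

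Let $\alpha=c_0B(\kappa/K)^\nu$ for a small universal $c_0\in(0,1)$, and let $r=192K+B/\alpha$. For a large integer $d_0$, let $\mathcal W$ consist of the points

$$w=\Big(\frac B8s,\ \frac\alpha Kx\Big),\qquad s\in\mathbb R,\quad x\in\mathbb R^{K\times d_0},\quad x\ge0,\quad\sum_{k,i}x_{k,i}\le r.$$

An instance is specified by indices $i_1,\dots,i_K\in[d_0]$. Let $e_k$ be the basis vector at position $(k,i_k)$, and put $z_k=x_{k,i_k}$. With $\Lambda(t)=\max\{4-t,0\}^3$, define

$$t_k=s+\chi(z_k-\Omega_k(s)),\qquad R_k(w)=\frac\epsilon K\Lambda(t_k),\qquad R=\sum_{k=1}^KR_k.$$

We have $|t_k-z_k|\le2$. Hence $R^*=0$, attained at $x=6\sum_ke_k$.

**The kernel.** Define

$$\phi(w)=-\Big(\frac B2,\ \frac{4\alpha}K\sum_k\Omega_k'(s)\Big(e_k-\frac xr\Big)\Big).$$

At most one term of the sum is nonzero. The direction $-\phi(w)$ is feasible, since it moves $x$ toward a vertex $re_k$ or leaves it fixed. Thus $\langle v,\phi(w)\rangle\ge0$ for all $v\in\mathsf N(w)$.

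Along $-\phi$, we have $\dot s=4$ and $\dot z_k=4\Omega_k'(s)-4\Omega_{k(s)}'(s)z_k/r$. Therefore

$$\dot t_k=4-4\chi'(z_k-\Omega_k(s))\,\Omega_{k(s)}'(s)\,\frac{z_k}r.$$

If $\Lambda(t_k)>0$, then $z_k<6$, so $\dot t_k\ge4(1-96K/r)\ge2$. On $\mathcal W$ we also have $t_k\ge-2$, which gives $-\Lambda'(t_k)\ge\Lambda(t_k)/2$. Consequently,

$$\langle\nabla R(w),\phi(w)\rangle=-\frac\epsilon K\sum_k\Lambda'(t_k)\,\dot t_k\ge R(w).$$

This proves (4).

The first component of $\phi$ is constant. The second has norm at most $32\alpha$. Its derivatives with respect to the two components of $w$ have norms $\mathcal O(\alpha K/B)$ and at most $16K/r\le16\alpha K/B$, respectively. Hence, for a universal $C$,

$$\|\phi(w)-\phi(w')\|\le C\alpha\min\Big\{1,\frac{K\|w-w'\|}B\Big\}\le Cc_0B\Big(\frac{\kappa\|w-w'\|}B\Big)^\nu.$$

Taking $c_0\le\min\{1/C,1/64\}$ proves (5).

**Derivative bounds.** Work on the open convex set where all entries of $x$ exceed $-1$. There $t_k\ge-3$, so $\Lambda'(t_k)$ and $\Lambda''(t_k)$ are bounded. For $1\le j+l\le2$, the chain rule gives

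$$|\partial_s^j\partial_{z_k}^lR_k|=\begin{cases}\mathcal O(\epsilon K^{j-1})&\text{if }k=k(s),\\\mathcal O(\epsilon/K)&\text{otherwise.}\end{cases}$$

In the variables $(s,x)$, the Hessian of $R$ therefore has an $ss$ entry of size $\mathcal O(\epsilon K)$, an $sx$ block of norm $\mathcal O(\epsilon)$, and a diagonal $xx$ block of norm $\mathcal O(\epsilon/K)$. Passing to $w$ multiplies each $s$-derivative by $8/B$ and each $x$-derivative by $K/\alpha$. Since $\alpha\le B$, there is a universal $C_1$ with

$$\|\nabla R_k\|^2\le\frac{C_1\epsilon^2}{\alpha^2},\qquad\|\nabla R\|^2\le\frac{C_1K\epsilon^2}{\alpha^2},\qquad\|\nabla^2R\|\le\frac{C_1K\epsilon}{\alpha^2}.$$

We require $2C_1K\epsilon/\alpha^2\le\rho$, which is equivalent to

$$K\le K_{\max}:=\kappa\Big(\frac{c_0^2}{2C_1}\cdot\frac{\rho B^2}{\kappa\epsilon}\Big)^{1/(1+2\nu)}.$$

For small $c_*$, condition (8) ensures $K_{\max}\ge2\kappa$. Choose $K=\lfloor K_{\max}\rfloor$ if $\nu<1/2$, and $K=\lceil\kappa\rceil$ otherwise. Then $\nabla R$ is $\rho$-Lipschitz and $\|\nabla R\|^2\le\rho\epsilon/2\le G^2/2$. Assumption 1 holds.

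**The oracle.** Let $\beta=2C_1\epsilon^2/(\alpha^2G^2)\le1$. At each call, draw a fresh $\zeta\sim\mathrm{Bernoulli}(\beta)$ and return

$$\hat g=\sum_{k\ne k(s)}\nabla R_k(w)+\frac\zeta\beta\nabla R_{k(s)}(w).$$

This is unbiased, and $\mathbb E\|\hat g\|^2\le\|\nabla R\|^2+\|\nabla R_{k(s)}\|^2/\beta\le G^2$. Assumption 2 holds.

**Counting discoveries.** Draw $i_1,\dots,i_K$ independently and uniformly. Say that a query *exposes* $k$ if $z_k\ge1/4$, or if $k$ is active and $\zeta=1$. After each query, tell the algorithm $\zeta$ and the index $i_k$ of every exposed $k$.

This information determines the oracle's answer. An unexposed active term is absent from $\hat g$. For an unexposed inactive term, $t_k=s-\Omega_k(s)$ in a neighborhood of the query, regardless of $i_k$.

Given the history, each unexposed $i_k$ is therefore uniform over the positions of row $k$ that no earlier query has set to $1/4$ or more. A feasible query has at most $4r$ such entries.

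Suppose that the algorithm makes at most $K/(32\beta)$ calls in expectation. By Markov's inequality, it stops within $n=\lfloor K/(8\beta)\rfloor$ calls with probability at least $3/4$. Abort it if it requests more. Treat its output, when there is one, as a further query with $\zeta=0$. The number $X$ of exposed indices satisfies

$$\mathbb EX\le n\beta+\frac{4r(n+1)}{d_0-4rn}\le\frac K4$$

once $d_0$ is large enough.

At the output, every unexposed $k$ has $t_k\le9/4$, and so $\Lambda(t_k)>5$. Since $R\ge0$, the expected error of the original algorithm is at least $5\epsilon(3/4-1/4)>\epsilon$. The same bound then holds for some fixed choice of indices.

It remains to note that

$$\frac K{32\beta}=\frac{c_0^2}{64C_1}\cdot\frac{\kappa B^2G^2}{\epsilon^2}\Big(\frac K\kappa\Big)^{1-2\nu}\ge c_*\mathcal N(\epsilon)$$

for our choice of $K$ and a sufficiently small universal $c_*$. ∎

## D Estimating the gradient of the Moreau envelope

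We prove Lemma 3 by combining the standard proximal subgradient analysis with the multilevel construction of Asi et al. (2021).

Let $\Phi(y)=R(y)+\rho\|y-x\|^2$, which is $\rho$-strongly convex on $\mathcal W$, and let $y^*=P(x)$. Set $y_1=\Pi(x)$ and

$$y_{t+1}=\arg\min_{y\in\mathcal W}\Big\{\langle\hat g_t,y\rangle+\rho\|y-x\|^2+\frac{\rho t}2\|y-y_t\|^2\Big\},$$

where $\hat g_t$ is an oracle answer at $y_t$. Each step is one projection. Strong convexity of this subproblem gives

$$\begin{aligned}&\langle\hat g_t,y_{t+1}-y^*\rangle+\rho\|y_{t+1}-x\|^2-\rho\|y^*-x\|^2\\&\qquad\le\frac\rho2\Big(t\|y_t-y^*\|^2-(t+2)\|y_{t+1}-y^*\|^2-t\|y_{t+1}-y_t\|^2\Big).\end{aligned}$$

Put $\delta_t=\mathbb E\|y_t-y^*\|^2$. Lipschitz continuity and (3) give

$$\mathbb ER(y_{t+1})-R(y^*)\le\mathbb E\big[\langle\hat g_t,y_{t+1}-y^*\rangle+(G+\|\hat g_t\|)\|y_{t+1}-y_t\|\big]+\frac\rho2\delta_t.$$

Adding the two inequalities and maximizing over $\|y_{t+1}-y_t\|$, we get

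$$\frac\rho2\delta_{t+1}\le\mathbb E\Phi(y_{t+1})-f(x)\le\frac\rho2\big((t+1)\delta_t-(t+2)\delta_{t+1}\big)+\frac{2G^2}{\rho t}.\tag{17}$$

Since $t+2\le3t$, this implies

$$(t+2)(t+3)\delta_{t+1}\le(t+1)(t+2)\delta_t+12G^2/\rho^2.$$

By Lemma 1, $y^*=\Pi(x-g/(2\rho))$ for some $g\in\partial R(y^*)$, so $\delta_1\le G^2/(4\rho^2)$. Induction yields

$$(t+1)\delta_t\le12G^2/\rho^2.\tag{18}$$

*Part (a).* For $i\in[M]$, draw independent $\zeta_i\sim\mathrm{Bernoulli}(2^{-i})$ and set

$$\hat y=y_1+\sum_{i=1}^M2^i\zeta_i\,(y_{2^i}-y_{2^{i-1}}).$$

Each difference comes from its own independent run, performed only if $\zeta_i=1$. The expected cost is at most $M$, and $\mathbb E\hat y=\mathbb Ey_{2^M}$.

By (18), each summand has second moment at most $72G^2/\rho^2$. As an estimate of $\nabla f(x)$, the vector $2\rho(x-\hat y)$ thus has variance at most $288MG^2$ and bias at most $7G\,2^{-M/2}\le b$. The average of $\lceil576MG^2/\sigma^2\rceil$ independent copies has mean squared error at most $\sigma^2/2+b^2\le\sigma^2$.

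*Part (b).* Let $\hat w$ be the average of $y_{k+1},\dots,y_{2k}$. Summing (17) over $t=k,\dots,2k-1$ and using (18) and convexity of $\Phi$,

$$\mathbb ER(\hat w)\le\mathbb E\Phi(\hat w)\le f(x)+\frac{8G^2}{\rho k}.$$

Taking $k=\lceil16G^2/(\rho\epsilon)\rceil$ proves the claim. ∎
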